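# THE NOISE COST OF AUDITING KV-CACHE RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must a retention audit amplify the error in its saved attention outputs? We determine the best worst-case factor, with no rank or conditioning assumption on the cache. Suppose that $g$ groups are audited at one query with $N$ masked calls, chosen in $R$ rounds. Put $n=g/\ln N$. From a fixed polynomial budget up to $N=2^g$, the optimal factor for output-only records is

$$\Theta\big(n^{\,1+2^{R-1}/(3^R-2^R)}\big).$$

The constants are absolute. The exponents are $2,\ 7/5,\ 23/19,\dots$, so a linear factor takes $\Theta(\log\log n)$ rounds. Saving the exact normalizer collapses this hierarchy to $\Theta(n)$ in one round and $\Theta(\sqrt n)$ in two or more. We also find the smallest fixed family of output-only records with a finite factor, and compute that factor exactly.

## 1 INTRODUCTION

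The owner of a Key–Value (KV) cache can save attention outputs under several masks and then release the cache. An evaluator later bounds the output under a mask that was never run. Anonymous (2027) shows that about $g$ exact outputs determine all unions of $g$ groups for a generic cache. Stored outputs, however, are rounded. The same work gives a family of caches on which the resulting noise constant diverges, and repairs that family by changing one mask.

Such repairs cannot cover every cache. For example, take 32 groups and Value width 64. Generic exact recovery needs 34 calls. We show that any finite worst-case noise constant needs at least 118. Masks fixed in advance need 529 calls, and those calls can multiply the record error by exactly 1921. The owner could instead make more calls, choose masks after seeing earlier outputs, or export the softmax normalizer. We therefore ask: *how much noise amplification does each of these resources remove?*

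We answer this question up to absolute constants. Beyond a polynomial budget, extra calls help only through $\ln N$. Rounds help because normalized outputs reveal small attention masses gradually. A mask of $s$ light groups produces a signal of order $s$. Against that signal, one can measure mass fluctuations of order $\sqrt s$ times the mass of a single group. This identifies still lighter groups, from which the next round builds a larger mask. Each round raises the usable size to the power $3/2$. We construct a protocol that attains this rate on every cache and prove that no protocol is faster.

## 2 RELATED WORK

Anonymous (2027) introduces the group-retention workload and proves the generic exact count $g+1+\lceil g/d_v\rceil$. Its output-only error bound depends on prior mass bounds and on the conditioning of the recorded equations. Its normalization-aware records use the merge identities of online softmax (Milakov & Gimelshein, 2018). We optimize over all recording protocols and require one bound for all caches. Bhattamishra et al. (2026) recover attention parameters from noisy outputs under norm and margin conditions. Their learner chooses the input vectors, whereas ours can only mask unknown rows.

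The closest work outside attention learns a multinomial logit model on all subsets. For $g$ items and constant accuracy, Chierichetti et al. (2026) show that $\Theta(g\log g)$ adaptive or $\widetilde\Theta(g^2)$ nonadaptive samples are needed. They also show that additive accuracy on pairs can lose a factor $g$ on larger sets. Their oracle names the chosen item, and its noise averages out. Our records mix unknown masses with unknown Values and have adversarial errors. Proposition 2 shares their use of widely separated weights. For low-degree polynomials under independent noise, van Doornmalen et al. (2026) obtain tight uniform-error rates that adaptivity does not improve.

With known masses, our problem reduces to noisy subset sums. The square-root scale there goes back to Dinur & Nissim (2003). Lemma 4 is a weighted version of that phenomenon, proved with the $\varepsilon$-net method (Haussler & Welzl, 1987). Hiding one random layer per round is a standard lower-bound device (Balkanski & Singer, 2018). Batched bandits also need doubly logarithmically many rounds (Perchet et al., 2016). The new results here are the calibration of hidden masses without a conditioning assumption and the matching exponents for every round budget.

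## 3 BACKGROUND AND THE NOISE CONSTANT

Fix a nonzero query, a protected background and $g$ removable groups. Group $i$ has attention mass $p_i>0$ relative to the background and mean Value $\mu_i\in\mathbb R^{d_v}$. The background has mean $\mu_0$. We identify a cache $X$ with these parameters. Every choice is realized by one row per group, with score $\ln p_i$. No codec prior is assumed.

Put $w_i=p_i\mu_i$. For a mask $S\subseteq[g]$, write $p(S)=\sum_{i\in S}p_i$ and $w(S)=\sum_{i\in S}w_i$. The output is

$$y_S=\frac{\mu_0+w(S)}{Z_S},\qquad Z_S=1+p(S).\tag{1}$$

The empty mask retains only the background. Norms are Euclidean. Primes denote quantities of a second cache $X'$.

A *protocol* deterministically makes at most $N$ calls in $R$ rounds. The masks of a round may depend on earlier rounds. An *output-only* call to $T$ returns any vector within a known distance $\epsilon>0$ of $y_T$. An *LSE* call also returns the exact log-sum-exp of the visible scores. A cache is *compatible* with a transcript if it could have produced it. The protocol's *noise constant* is

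$$\sup_{\text{transcripts}}\ \ \sup_{X,X'\text{ compatible}}\ \ \max_{S\subseteq[g]}\frac{\|y_S-y'_S\|}{2\epsilon}.\tag{2}$$

Thus the constant is at most $\Gamma$ exactly when every mask and unit output direction always admits an audit interval of radius $\Gamma\epsilon$. Let $\Gamma_{\rm out}(g,N,R)$ and $\Gamma_{\rm lse}(g,N,R)$ be the infima over protocols. Scaling the Values shows that neither depends on $\epsilon$.

## 4 STABLE RECOVERY AT A RECORDED QUERY

Define $\sigma_0=0$ and $\sigma_{r+1}=1+\frac32\sigma_r$. Then $\sigma_R=(3^R-2^R)/2^{R-1}$.

**Theorem 1 (Optimal noise amplification).** *Let $g\ge2$, $R\ge1$ and $g^{16}\le N\le2^g$. Put $n=g/\ln N$. Then*

$$\Gamma_{\rm out}(g,N,R)=\Theta\big(n^{1+1/\sigma_R}\big),\qquad
\Gamma_{\rm lse}(g,N,R)=\begin{cases}\Theta(n),&R=1,\\ \Theta(\sqrt n),&R\ge2.\end{cases}\tag{3}$$

*The implied constants are independent of $g,N,R$ and $d_v$. The lower bounds hold for every $N\ge2$.*

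Table 1: The exponent of $n$ in the optimal noise constant.

| Records | 1 round | 2 rounds | 3 rounds | At least $\log_{3/2}\ln n$ rounds |
|---|---|---|---|---|
| Output only | $2$ | $7/5$ | $23/19$ | $1$ |
| Output and LSE | $1$ | $1/2$ | $1/2$ | $1/2$ |

Sections 5 and 6 prove the output-only bounds. Appendix D proves the LSE bounds. The theorem concerns information: the exponent 16 is not optimized, and we do not claim that the masks can be selected efficiently.

### 4.1 The cost of any finite constant

Small call budgets give no uniform guarantee at all.

**Proposition 2 (Smallest stable records).** *Let $g\ge2$ and use output-only calls.*

*(a) A fixed family has a finite noise constant if and only if it contains all $1+g+\binom g2$ masks of size at most two. For exactly these masks, the constant is $2g^2-4g+1$.*

*(b) Every protocol with a finite noise constant has $N\ge\log_2 g!$, regardless of its number of rounds.*

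Appendix E gives the proof. It uses the cleared difference

$$Q(S)=Z_SZ'_S(y_S-y'_S).\tag{4}$$

By (1), $Q$ is a polynomial of degree at most two in the indicator of $S$.

## 5 A LOWER BOUND FOR EVERY ROUND BUDGET

It suffices to use one Value coordinate and $\mu_0=0$. Put $\Lambda=\ln(20N)$.

We first record a thinning estimate. Suppose that each element of a fixed set $T$ is dropped independently with probability at least $\gamma$. If $j$ elements are dropped, then

$$|T|\le(2j+8\Lambda)/\gamma\quad\text{with probability at least }1-e^{-\Lambda}.\tag{5}$$

This is automatic when $\gamma|T|\le8\Lambda$. Otherwise it follows from the Chernoff bound $\Pr(j<\gamma|T|/2)\le e^{-\gamma|T|/8}$.

### 5.1 Heavy groups force a linear constant

Answer zero to every call. This fixes at most $N$ masks. Let $U$ be a uniformly random subset of $[g]$. With positive probability, $|U|\ge g/4$ and every called mask satisfies $|T|\le4|T\setminus U|+16\Lambda$. Fix such a set.

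On $U$, put $p_i=1/g$ and $w_i=\epsilon/(16\Lambda)$. Elsewhere put $p_i=1$ and $w_i=0$. For each called mask,

$$0\le y_T\le\frac{\epsilon}{16\Lambda}\cdot\frac{4|T\setminus U|+16\Lambda}{1+|T\setminus U|}\le\epsilon.$$

This cache and its copy with negated Values are both compatible. Since $y_U\ge\epsilon g/(128\Lambda)$, we obtain $\Gamma_{\rm out}\ge g/(128\Lambda)$ for every $R$.

### 5.2 One mass scale per round

Set $\gamma_r=2^{-r-1}$. Define masses by

$$\rho_1=1/\Lambda,\qquad \Lambda\rho_{r+1}=b^{-1}(\gamma_r\Lambda\rho_r/8)^{3/2},\tag{6}$$

where $b>0$ is chosen so that $\rho_{R+1}=1/g$. Taking logarithms and using $\sigma_R\ge(3/2)^{R-1}$ gives

$$\ln b=\frac{\ln(g/\Lambda)}{\sigma_R}-\sum_{r=1}^R\frac{(3/2)^{R-r+1}}{\sigma_R}\ln\frac8{\gamma_r}
\ \ge\ \frac{\ln(g/\Lambda)}{\sigma_R}-\sum_{r\ge1}(3/2)^{2-r}(r+4)\ln2 .$$

The last series converges, so $b=\Omega((g/\Lambda)^{1/\sigma_R})$. It remains to prove $\Gamma_{\rm out}=\Omega(bg/\Lambda)$. Section 5.1 does this when $b<1$. Assume $b\ge1$, so that the masses $\rho_r$ decrease.

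**The caches.** Start from $U_0=[g]$. For $r=1,\dots,R$, obtain $U_r$ by dropping each element of $U_{r-1}$ independently with probability $\gamma_r$. Groups dropped at step $r$ have mass $\rho_r$ in both $X$ and $X'$. For each $i\in U_R$, an independent fair coin sets $(p_i,p_i')$ to $(1/g,1/(2g))$ or its reverse. Every group has $w_i=w_i'=\omega:=b\epsilon/\Lambda$.

**The replies.** In round $r$, answer a call to $T$ with

$$\widehat y_T=\omega|T|/\widehat Z_T,\qquad \widehat Z_T=\mathbb E[Z_T\mid U_1,\dots,U_r].$$

The masks of round $r$ therefore depend only on $U_1,\dots,U_{r-1}$. Fix one such mask and put $z=1+\rho_r|T\setminus U_r|$. Both $Z_T$ and $\widehat Z_T$ are at least $z$. Since $\Lambda\le1/\rho_r$, estimate (5) gives

$$|T|\le 8z/(\gamma_r\rho_r)$$

except with probability $e^{-\Lambda}$. Given $U_1,\dots,U_r$, the masses in $U_r$ are independent and lie in $(0,\rho_{r+1}]$. Hoeffding's inequality gives $|Z_T-\widehat Z_T|\le\rho_{r+1}\sqrt{\Lambda|T|}$ except with probability $2e^{-2\Lambda}$. On these two events,

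$$|y_T-\widehat y_T|\le\frac{\omega\rho_{r+1}\sqrt\Lambda\,|T|^{3/2}}{z^2}
\le\omega\rho_{r+1}\sqrt\Lambda\Big(\frac8{\gamma_r\rho_r}\Big)^{3/2}\overset{(6)}{=}\frac{\omega\Lambda}{b}=\epsilon .$$

The cache $X'$ has the same conditional law. A union bound over calls shows that both caches are compatible except with probability $5Ne^{-\Lambda}=1/4$.

**The separation.** We have $\mathbb E(g-|U_R|)\le g/2$. Markov's inequality gives $|U_R|\ge g/4$ with probability at least $1/3$. Some outcome therefore has this property and two compatible caches. Let $S$ be the larger coin class in $U_R$, with $s=|S|\ge g/8$. Then

$$|y_S-y_S'|=\frac{\omega s\cdot s/(2g)}{(1+s/(2g))(1+s/g)}\ge\frac{\omega g}{384}=\frac{bg\epsilon}{384\Lambda}.$$

This proves the output-only lower bound. □

These witnesses need no extreme parameters. Their scores span at most $\ln(2g)$, and their Values lie in $[0,2\omega g]$. The ambiguity is a constant fraction of the whole Value range.

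## 6 A PROTOCOL THAT CALIBRATES THE NORMALIZER

Put $k=\lfloor(\ln N)/16\rfloor\ge1$ and $m=\lceil g/k\rceil=\Theta(n)$. The protocol calls the empty mask in round one.

Translate each compatible cache so that its background mean is zero. Let $\mathcal P_r$ be the set of translated caches after round $r$, and choose units with $4\epsilon=1$. Then

$$\|y_T-y'_T\|\le1\quad\text{for }X,X'\in\mathcal P_r\text{ and every mask }T\text{ called by round }r.\tag{7}$$

Undoing the translations changes an output difference by at most $1/2$. It therefore suffices to bound differences within $\mathcal P_R$.

### 6.1 Calibration and weighted masks

A mask family $\mathcal F$ is *closed* if it contains all singletons and is closed under intersection with intervals of $[g]$. To *record* $\mathcal F$ is to call $A\cup B$ for all $A,B\in\mathcal F$. Write $A<B$ if every index of $A$ precedes every index of $B$.

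Fix $c=1/20$. The *strength* of $\mathcal F$ for $X$ is

$$t(X,\mathcal F)=\max\Big(\{1\}\cup\big\{\min_j\|w(P_j)\|:\ P_1<\dots<P_6\text{ in }\mathcal F,\ \ p(P_j)\le c\text{ for all }j\big\}\Big).$$

Group $i$ is *$t$-small* in $X$ if $p_i\le c/2$ and $\|w_i\|\le4t$. The next lemma says that strength $t$ measures masses to accuracy $O(1/t)$. The protocol need not know which six masks supply that strength.

**Lemma 3 (Calibration).** *There are absolute constants $C_0\ge1$ and $t_*\ge8C_0/c$ with the following property. Let a closed family $\mathcal F$ be recorded by round $r$. Let $X,X'\in\mathcal P_r$ and $t=t(X,\mathcal F)$. If $A\in\mathcal F$ consists of $t$-small groups of $X$, then $\|w(A)\|\le C_0tZ_A$. If also $t\ge t_*$, then*

$$|p'(A)-p(A)|\le C_0Z_A/t,\qquad\|w'(A)-w(A)\|\le C_0Z_A .$$

A second lemma transfers such measurements to all masks.

**Lemma 4 (Weighted design).** *For $J\subseteq[g]$ and $\pi\in(0,1/4]^J$, there is a family $\mathcal D(\pi)$ of at most $2g^4e^k$ subsets of $J$ with the following property. Let $p\in[0,1]^J$ satisfy $\sum_i\pi_ip_i\le3$. Let $v\in\mathbb R^J$ satisfy $|v(T)|\le1+p(T)$ for all $T\in\mathcal D(\pi)$. Then every $S\subseteq J$ satisfies*

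$$|v(S)|\le p(S)+28\max\Big\{1,\Big(\frac1k\sum_{i\in S}\frac1{\pi_i}\Big)^{1/2}\Big\}.$$

Appendices A and B prove the two lemmas.

### 6.2 The recording schedule

We may assume $R\le g$, because $m^{1/\sigma_g}\le g^{1/g}\le2$. Put $\beta=m^{1/\sigma_R}$ and $D_r=m\beta^{-\sigma_r}$. These numbers satisfy

$$m\ge D_1=m/\beta\ge\dots\ge D_R=1,\qquad \sqrt{mD_r}=m\beta\,D_{r+1}/D_r.\tag{8}$$

**Round one.** Split $[g]$ into $m$ intervals of length at most $k$, called blocks. Record the family $\mathcal F_1$ of all subsets of single blocks.

Let $J^+$ contain the groups with $p_i\le c/2$ in every cache of $\mathcal P_1$. Choose one cache of $\mathcal P_1$. Remove from $J^+$ the five groups with the largest singleton output norms in that cache, or all groups if there are fewer. Call the remaining set $J$.

**Round $r+1$.** Choose any $\bar X\in\mathcal P_r$, and set $\pi_i=1/(4D_r+g\bar p_i)$ for $i\in J$. Choose $A_r\subseteq J$ to maximize $\inf_{X\in\mathcal P_r}\|y_{A_r}\|$. Record the smallest closed family $\mathcal F_{r+1}$ that contains $\mathcal F_1$, $A_r$ and $\mathcal D(\pi)$.

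Each family has at most $g2^k+g^2(2g^4e^k+1)\le4g^6e^k$ members. The hypothesis $g^{16}\le 2^g$ forces $g\ge16$. Hence the number of calls is at most $16g^{13}e^{2k}\le g^{14}N^{1/8}\le N$.

### 6.3 Proof of the upper bound

We show that $\|y_S-y'_S\|=O(m\beta)$ for $X,X'\in\mathcal P_R$ and $S\subseteq J$. Appendix C extends this bound to all masks.

**Consequences of round one.** Write $t_1=t(X,\mathcal F_1)$. Take $i\in J$, and let $j$ be $i$ or one of the five removed groups. By (7), $\|w_j\|\ge\|y_{\{j\}}\|\ge\|y_{\{i\}}\|-2$. These six singletons give $t_1\ge\|y_{\{i\}}\|-2$. Thus $\|w_i\|\le(1+c)(t_1+2)\le4t_1$, and every group of $J$ is $t_1$-small.

For any set $S$ of $t_1$-small groups, apply Lemma 3 in each block and sum. This gives

$$\|w(S)\|\le C_0t_1mZ_S.\tag{9}$$

If $t_1\ge t_*$, it also gives, for every $X'\in\mathcal P_1$,

$$|p'(S)-p(S)|\le C_0(m+p(S))/t_1,\qquad\|w'(S)-w(S)\|\le C_0mZ_S.\tag{10}$$

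Let $\kappa=\max_{S\subseteq J}\|y_S\|$. Put $C_1=256C_0^2$ and $K=\max\{2C_1,C_0t_*\}$. If both caches have $\kappa<Km\beta$, the triangle inequality proves the claim. Otherwise label them so that $X$ has $\kappa\ge Km\beta$. Then (9) gives $t_1\ge\kappa/(C_0m)\ge t_*$.

**The invariant.** Keep $X$ fixed. For $1\le r\le R$, every $X'\in\mathcal P_r$ and every $S\subseteq J$, we claim

$$|p'(S)-p(S)|\le\frac{C_1m\beta}{\kappa}\big(D_r+p(S)\big)\le\frac12\big(D_r+p(S)\big).\tag{11}$$

The second inequality follows from $K\ge2C_1$. For $r=1$, the first follows from (10) and $D_1=m/\beta$. Assume (11) for some $r<R$.

*The next family is strong.* Let $S^*$ attain $\kappa$. For every $X'\in\mathcal P_r$, estimates (10) and (11) give

$$\|w'(S^*)\|\ge\kappa Z_{S^*}/2,\qquad Z'_{S^*}\le2D_rZ_{S^*}.$$

The choice of $A_r$ therefore ensures $\|y_{A_r}\|\ge\kappa/(4D_r)$. Put $t=t(X,\mathcal F_{r+1})$. Since $t\ge t_1$, all groups of $J$ are $t$-small. Lemma 3, applied to $A_r$, yields

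$$t\ge\kappa/(4C_0D_r).\tag{12}$$

*The design fits $X$.* Let $H=\{i\in J:p_i>2\bar p_i\}$. Applying (11) to $\bar X$ gives $p(H)-2\bar p(H)\le D_r$. Consequently

$$\sum_i\pi_ip_i\le2\sum_i\pi_i\bar p_i+\frac{p(H)-2\bar p(H)}{4D_r}\le3.$$

The same invariant gives

$$\frac1k\sum_{i\in S}\frac1{\pi_i}\le m\big(4D_r+\bar p(S)\big)\le5m\big(D_r+p(S)\big).$$

*The mass error contracts.* Let $X'\in\mathcal P_{r+1}$ and $v=t(p'-p)/C_0$. Lemma 3 gives $|v(T)|\le1+p(T)$ on $\mathcal D(\pi)$. Lemma 4 and $1\le D_r\le m$ then give

$$|v(S)|\le p(S)+63\sqrt{m(D_r+p(S))}\le64\sqrt{m/D_r}\,\big(D_r+p(S)\big).$$

Therefore

$$|p'(S)-p(S)|\overset{(12)}{\le}\frac{C_1\sqrt{mD_r}}{\kappa}\big(D_r+p(S)\big)\overset{(8)}{\le}\frac{C_1m\beta}{\kappa}\big(D_{r+1}+p(S)\big).$$

This completes the induction.

**The output error.** Since $D_R=1$, the invariant gives $\kappa|Z'_S-Z_S|\le C_1m\beta Z_S$ and $Z'_S\ge Z_S/2$. Together with (10),

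$$\|y_S-y'_S\|=\frac{\|y_S(Z'_S-Z_S)+w(S)-w'(S)\|}{Z'_S}\le2C_1m\beta+2C_0m.$$

Finally, $m\beta=\Theta(n^{1+1/\sigma_R})$. □

## 7 CONCLUSION AND FUTURE WORK

Exact recovery of generic caches and stable recovery of all caches have different costs. For output-only records, each round lowers the optimal noise exponent, from two toward one. Exact normalizers allow exponent one half after two rounds. Neither interface gives a noise constant independent of $g$ without exponentially many calls.

Our results concern one query and assume no retained reconstruction. A codec restricts the possible masses and may replace some rounds; quantifying this is a natural next step. The optimal constant for smaller polynomial budgets also remains open. In particular, the least number of adaptive output-only calls with a finite constant lies between $\log_2g!$ and $1+g+\binom g2$.

## A PROOF OF THE CALIBRATION LEMMA

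For a mask $A$, put $\delta_A=Z'_A/Z_A-1$ and $\theta_A=p(A)/Z_A$.

### A.1 Two disjoint masks

Let $A,B\in\mathcal F$ be disjoint, with $p(A),p(B)\le1$. Each translated cache satisfies $Z_{A\cup B}y_{A\cup B}=Z_Ay_A+Z_By_B$. Define

$$E=Z'_{A\cup B}y_{A\cup B}-Z'_Ay_A-Z'_By_B.$$

The identity for $X'$ and (7) give $\|E\|\le2(Z'_A+Z'_B)$. The identity for $X$ gives

$$E=\delta_AZ_A(y_{A\cup B}-y_A)+\delta_BZ_B(y_{A\cup B}-y_B),\qquad y_{A\cup B}-y_A=\frac{Z_B(y_B-\theta_By_A)}{Z_{A\cup B}}.$$

Since $Z_AZ_B\ge Z_{A\cup B}$ and $Z_A,Z_B\le2$,

$$\|\delta_A(y_B-\theta_By_A)+\delta_B(y_A-\theta_Ay_B)\|\le4(2+|\delta_A|+|\delta_B|).\tag{A.1}$$

### A.2 Five masks determine one mass

**Lemma A.1.** *Suppose five disjoint members of $\mathcal F$ have mass at most $c$ and output norm at least $s\ge320$ in $X$. Then one of them has $|\delta|\le320/s$.*

*Proof.* Suppose not. Index the masks so that $|\delta_1|\ge\dots\ge|\delta_5|>320/s$, and write $y_j,\theta_j$ for their quantities. For $i<j$, put $r_{ij}=\theta_j-\delta_j/\delta_i$. Dividing (A.1) by $|\delta_i|$ gives

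$$\|y_j-r_{ij}y_i\|\le c\|y_j\|+8/|\delta_i|+8\le\|y_j\|/10 .$$

For $i<j<l$, expand

$$(r_{il}-r_{ij}r_{jl})y_i=(r_{il}y_i-y_l)+(y_l-r_{jl}y_j)+r_{jl}(y_j-r_{ij}y_i).$$

Since $|r_{jl}|\|y_j\|\le1.1\|y_l\|$, the right side has norm at most $0.31\|y_l\|$. Also $|r_{il}|\|y_i\|\ge0.9\|y_l\|$. Hence

$$r_{ij}r_{jl}r_{il}>0,\qquad |r_{il}|\le2|r_{ij}r_{jl}|.\tag{A.2}$$

Call $i\in\{1,3\}$ *balanced* if $\theta_j<|\delta_j/\delta_i|$ for both $j=i+1$ and $j=i+2$. In that case also $\theta_{i+2}<|\delta_{i+2}/\delta_{i+1}|$. Each $r_{uv}$ on this triple then has the sign of $-\delta_v/\delta_u$. The product of these three signs is negative, contradicting (A.2). So neither index is balanced.

Since 1 is not balanced, $|\delta_3/\delta_1|\le c$, and therefore $|r_{13}|\le2c$. For $j=4,5$, inequality (A.2) gives

$$\theta_j\le|\delta_j/\delta_1|+|r_{1j}|\le c|\delta_j/\delta_3|+4c\big(\theta_j+|\delta_j/\delta_3|\big).$$

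Thus $\theta_j\le\frac5{16}|\delta_j/\delta_3|$. This makes 3 balanced, a contradiction. □

### A.3 Splitting a mask into light pieces

Scan $A$ from left to right. End the current piece as soon as its mass exceeds $c/2$ or its numerator $w$ has norm above $t$. Every piece $B$ belongs to $\mathcal F$ and satisfies $p(B)\le c$ and $\|w(B)\|\le5t$. By the definition of strength, at most five pieces have $\|w(B)\|>t$. There are therefore at most $6+2p(A)/c=O(Z_A)$ pieces. Summing proves $\|w(A)\|=O(tZ_A)$.

Now suppose $t\ge640$. The six masks attaining $t$ have output norms at least $t/2$. Apply Lemma A.1, discard the mask it finds, and apply it again. This gives two masks $P^-<P^+$ with $|\delta|\le640/t$.

Cut $A$ after the last index of $P^-$, and split both parts as above. Each resulting piece $B$ is disjoint from some $P\in\{P^-,P^+\}$. We have $\|y_B\|\le5t\le10\|y_P\|$, so $\|y_P-\theta_Py_B\|\ge\|y_P\|/2$. Inequality (A.1) yields

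$$|\delta_B|\big(\|y_P\|/2-4\big)\le11|\delta_P|\|y_P\|+12 .$$

Hence $|\delta_B|=O(1/t)$. It follows that

$$|p'(B)-p(B)|=|\delta_B|Z_B=O(1/t),\qquad \|w'(B)-w(B)\|=\|Z'_B(y'_B-y_B)+\delta_Bw(B)\|=O(1).$$

Sum over the $O(Z_A)$ pieces. Choose $C_0$ to cover all three bounds, and set $t_*=\max\{640,8C_0/c\}$. This proves Lemma 3. □

## B PROOF OF THE WEIGHTED DESIGN

Let $\nu$ be the law of a random mask that includes each $i\in J$ independently with probability $\pi_i$. Put $\eta=g^{-2}e^{-k}$. For $g\ge2$, halfspaces cut out at most $2^{g^2}$ subsets of $\{0,1\}^g$ (Muroga, 1971). A sample of $\lceil g^4e^k\rceil$ masks misses a given set of measure at least $\eta$ with probability at most $e^{-g^2}$. Some sample therefore meets every halfspace of measure at least $\eta$. Add the singletons to obtain $\mathcal D(\pi)$.

Take $p$ and $v$ as in the lemma. The singletons give $|v(T)|\le2g$ for every $T$. The set $\mathcal B=\{T:|v(T)|>1+p(T)\}$ is a union of two halfspaces missed by the sample. Hence $\nu(\mathcal B)\le2\eta$.

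For nonempty $S$, put $\Sigma=\sum_{i\in S}1/\pi_i$ and $\tau=\frac12\min\{1,\sqrt{k/\Sigma}\}$. Let $\widetilde\nu$ raise the inclusion probability of each $i\in S$ by $\tau$. Then

$$\mathbb E_\nu\Big(\frac{d\widetilde\nu}{d\nu}\Big)^2=\prod_{i\in S}\Big(1+\frac{\tau^2}{\pi_i(1-\pi_i)}\Big)\le e^{4\tau^2\Sigma/3}\le e^k.$$

By Cauchy–Schwarz, both measures give $\mathcal B$ probability at most $\sqrt{2\eta e^k}=\sqrt2/g$. Therefore

$$\tau|v(S)|=|\mathbb E_{\widetilde\nu}v(T)-\mathbb E_\nu v(T)|\le\big(4+\tau p(S)\big)+4+4\sqrt2\le14+\tau p(S).$$

Division by $\tau$ proves Lemma 4. □

## C RESTORING THE REMAINING GROUPS

Fix $X,X'\in\mathcal P_R$ and $L\subseteq S\subseteq[g]$. Put $h=|S\setminus L|$. Intersect $L$ and $S\setminus L$ with the blocks. This partitions $S$ into at most $2m$ nonempty members of $\mathcal F_1$. Since $Q$ is quadratic and $Q(\varnothing)=0$,

$$Q(S)=\sum_AQ(A)+\sum_{\{A,B\}}\big[Q(A\cup B)-Q(A)-Q(B)\big],$$

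where the sums run over parts and pairs of distinct parts.

The terms inside $L$ sum to $Q(L)$. At most $2mh$ terms remain, and each part occurs in at most $2m$ terms. By (7), a term with union $U$ has norm at most

$$3Z_UZ'_U\le3\big(1+p(U)Z'_S+p'(U)\big).$$

Summing and dividing by $Z_SZ'_S$ gives

$$\|y_S-y'_S\|\le\|y_L-y'_L\|+6m\Big(1+\frac{h}{Z_SZ'_S}\Big).\tag{C.1}$$

It remains to choose $L$. Put $t_1=t(X,\mathcal F_1)$ and $t_1'=t(X',\mathcal F_1)$. At most five groups with $p_i\le c$ have $\|w_i\|>t_1$. The same holds in $X'$.

Suppose first that $t_1,t_1'<t_*$. Let $L$ contain the groups of $S$ that are $t_1$-small in $X$ and $t_1'$-small in $X'$. Then $h\le10+2(p(S)+p'(S))/c$. By (9), both $\|y_L\|$ and $\|y'_L\|$ are $O(m)$.

Otherwise assume $t_1\ge t_*$. Consider a group with $p_i\le c/4$ and $\|w_i\|\le t_1$. By Lemma 3, its mass in every cache of $\mathcal P_1$ is at most $c/4+2C_0/t_*\le c/2$. It therefore lies in $J^+$. Taking $L=S\cap J$ gives $h\le10+4p(S)/c$. Section 6.3 gives $\|y_L-y'_L\|=O(m\beta)$.

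In both cases $h=O(Z_SZ'_S)$. Thus (C.1) is $O(m\beta)$, which completes the output-only upper bound. □

## D NORMALIZATION-AWARE RECORDS

**Upper bounds.** Use the normalization of Section 6. In round one, call every member of $\mathcal F_1$. The empty mask and the singletons reveal all masses exactly. For two compatible caches, $u=w-w'$ satisfies $\|u(T)\|\le Z_T$ on called masks. Summing over blocks gives $\|u(S)\|\le mZ_S$. Hence the one-round constant is $O(m)$.

In round two, put $J=\{i:p_i\le1\}$ and $\pi_i=1/(4+gp_i)$. Call $\mathcal D(\pi)$. Apply Lemma 4 to $a^\top u$ for every unit vector $a$. This gives

$$\|u(S\cap J)\|\le p(S)+28\sqrt{m(4+p(S))}=O(\sqrt m\,Z_S).$$

Each group outside $J$ has $\|u_i\|\le2p_i$. Hence $\|y_S-y'_S\|=\|u(S)\|/Z_S=O(\sqrt m)$.

**Lower bounds.** In one round, the masks do not depend on the replies. The two caches of Section 5.1 have equal masses, so they also share their LSE records. This gives $\Omega(g/\Lambda)$.

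For any number of rounds, put $p_i=1/g$ and $\mu_0=0$. Reply with output zero and the true LSE. After the masks are fixed, choose $w_i=\pm\epsilon/\sqrt{2g\Lambda}$ with independent fair signs. Hoeffding's inequality gives $\Pr(|w(T)|>\epsilon)\le2e^{-\Lambda}$ for each called mask. Some sign vector and its negative are therefore both compatible. On the larger sign class $S$, we have $|y_S|\ge(\epsilon/4)\sqrt{g/(2\Lambda)}$. This gives $\Omega(\sqrt{g/\Lambda})$ and completes Theorem 1. □

## E PROOF OF THE SMALLEST STABLE RECORDS

### E.1 Fixed masks

For a fixed family $\mathcal F$, scale the Values and use midpoint replies. This identifies (2) with the supremum of

$$\max_S\|y_S-y'_S\|\ \big/\ \max_{T\in\mathcal F}\|y_T-y'_T\|.$$

Suppose a mask $S$ with $|S|\le2$ is missing. Choose two caches on $S$ that differ at $S$ and agree on its proper subsets. For $|S|\le1$, change one mean. For $|S|=2$, use the example of Anonymous (2027): $\mu_0=0$ and $(p_1,p_2;\mu_1,\mu_2)$ equal to $(1,1;2,4)$ or $(3,1;4/3,4)$. Give all other groups mean zero and mass $M\to\infty$. Every recorded difference tends to zero, while the difference at $S$ stays fixed. The constant is infinite.

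Conversely, let $s=|S|\ge2$. Checking monomials shows that every quadratic satisfies

$$Q(S)=\sum_{T\subseteq S,\,|T|=2}Q(T)-(s-2)\sum_{i\in S}Q(\{i\})+\binom{s-1}2Q(\varnothing).$$

Each recorded $T\subseteq S$ has $\|Q(T)\|\le2\epsilon Z_SZ'_S$. The absolute coefficients sum to $2s^2-4s+1\le2g^2-4g+1$. This proves the upper bound.

For equality, let $X$ have $\mu_0=0$, $p_i=\rho$ and $w_i=2/\rho$. Let $X'$ have $\mu'_0=-1$, $p'_i=2\rho$ and $w'_i=2/\rho+4$. As $\rho\to0$,

$$y_S-y'_S=\frac{2s/\rho}{1+\rho s}-\frac{2s/\rho+4s-1}{1+2\rho s}\longrightarrow2s^2-4s+1.$$

The limit has absolute value one at $s=0,1,2$. Taking $s=g$ proves part (a).

### E.2 Adaptive masks

Assign ranks $1,\dots,g$ to the groups and rank zero to the background. Rank $j$ has mass $M^j$ and scalar mean $V\cdot(j\bmod2)$. Let $f(S)$ be the parity of the highest visible rank. For any $V$, a sufficiently large $M$ makes $Vf(S)$ a valid reply at every mask.

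The function $f$ determines the ranking. Indeed, the top group is the only group whose presence fixes the value of $f$. Remove it and repeat. Thus there are $g!$ distinct functions.

These replies produce at most $2^N$ transcripts. If $2^N<g!$, two rankings share a transcript, and their outputs differ by at least $V-2\epsilon$ at some mask. Since $V$ is arbitrary, the noise constant is infinite. This proves part (b). □
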